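\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic,float}
\DeclareMathOperator{\Mirr}{Mirr}
\DeclareMathOperator{\Lift}{Lift}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Switching Mirror Descent and a Universal Transfer Theorem for Inexact Oracles without Error Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Transfer without Error Accumulation}
\institute{}
\maketitle

\begin{abstract}
First-order methods are usually designed for exact values and subgradients, and their tolerance to errors is then examined one method at a time. The universal transfer theorem of Kerger, Molinaro, Jiang and Basu treats all methods at once. However, it turns an oracle error $\eta$ into an error $O(\eta T)$ after $T$ queries, and it inflates the smoothness constant by a factor that grows with $T$ and with the dimension. We show that this growth can be removed. Every deterministic method for Lipschitz convex data, with any feasible set and any number of functional constraints, can be run on an inexact oracle with the same number of calls and an additional error $O(\eta)$. This order is optimal. For smooth data we obtain the same error with a factor $4$ in the smoothness constant and logarithmically many calls per query. For $\delta$-subgradients, we prove that a black-box correction of the replies must accumulate the error $\Omega(\delta T)$ if it calls the oracle only at the query points. A number of extra calls per query that is independent of $T$ brings the error arbitrarily close to $\delta$. For Lipschitz data, an auxiliary problem is solved by a mirror descent scheme with productive and non-productive steps, run in the space of affine functions.

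\keywords{Mirror descent \and Inexact oracle \and Error accumulation \and Black-box reduction \and Functional constraints \and Oracle complexity.}
\end{abstract}

\section*{Introduction}

Convex minimization by first-order methods is a basic tool in machine learning, operations research and control. It is also the inner layer of many algorithms for mixed-integer and other structured nonconvex problems. The values and subgradients that these methods request are seldom available exactly. They are rounded, estimated from samples, or obtained from an auxiliary problem that is solved only approximately.

The effect of such errors has been studied for many individual methods. The subgradient method tolerates $\delta$-subgradients \cite{PolyakBook}, and so do bundle methods \cite{Kiwiel}. On a bounded set, a fast gradient method does not accumulate gradient errors that are small in norm \cite{dAspremont}. Devolder, Glineur and Nesterov \cite{DGN} introduced a more permissive oracle and proved that, with it, acceleration forces errors to accumulate. Each of the positive results depends on the convergence proof of the method in question.

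A general approach was proposed by Kerger, Molinaro, Jiang and Basu \cite{KMJB}. They place a procedure between the method and the oracle, which modifies the replies online so that they become the exact replies of a nearby convex function. We call such a procedure a \emph{filter}. The guarantee of the method then applies with no knowledge of how the method works. Their filter maintains a maximum of affine functions and lowers each new piece until it agrees with the earlier replies. These corrections add up, so that an oracle error $\eta$ becomes $O(\eta T)$ after $T$ queries. For smooth functions on $\mathbb R^n$, the smoothness constant is also multiplied by a factor of order $\sqrt{nT}$. The loss is largest where a universal theorem is most useful. In mixed-integer convex optimization, $T$ is exponential in the number of integer variables \cite{BJKM}, so the oracle has to be exponentially accurate. To our knowledge, it has remained open whether a universal transfer is possible without these losses.

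We show that it is possible. For Lipschitz functions, our filters need an auxiliary convex problem, which can be solved by the switching scheme that goes back to Polyak \cite{Polyak67} and to Nemirovsky and Yudin \cite{NY}. We use it in the form studied by Alkousa, Stonyakin, Alashqar and Ablaev \cite{ASAA} for variational inequalities, where a non-productive step uses the first violated constraint, a rule from \cite{SASB}. Two features of that analysis matter here. Non-productive steps approach every feasible point, so their number can serve as a stopping rule. Also, an error $\delta$ in the subgradients enters the final bound only once.

We run the scheme in the space of affine functions, with constraints saying that a new piece must not contradict the earlier replies. A productive step raises the piece and a non-productive step rotates it. When the budget of non-productive steps is spent, the piece is known to have reached the unknown true value of the function. All reported values are therefore overestimates. The true tangent planes remain compatible with them, and there are no corrections to add up. The filter framework and the max-of-affine model come from \cite{KMJB}, where a rotation of the returned normal is also used for separation oracles.

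Sect.~\ref{s:fund} fixes the notation and the oracle models. Sect.~\ref{s:alg} describes the algorithms for Lipschitz functions, and Sect.~\ref{s:an} states their guarantees. Sect.~\ref{s:smooth} modifies the construction for smooth functions. Sect.~\ref{s:transfer} contains the transfer theorem for problems with functional constraints, together with the lower bounds. Sect.~\ref{s:concl} summarizes the results and their limits. The proofs are collected in three appendices.

\section{Fundamentals}\label{s:fund}

Let $(\mathbf E,\|\cdot\|)$ be an $n$-dimensional normed space with dual $(\mathbf E^*,\|\cdot\|_*)$, and let $Q\subset\mathbf E$ be a compact convex set of diameter $D>0$. The slope of an affine function $a$ is denoted by $\nabla a$.

We use mirror steps on $Q$ and on subsets of $\mathbf E^*$. Let $S$ be a compact convex subset of either space, and let $\psi$ be differentiable and $1$-strongly convex on $S$ in the norm of that space. Let $V$ be the Bregman divergence of $\psi$, and put
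\[
\Theta(S)=\max_S\psi-\min_S\psi,\qquad
\Mirr_u(q)=\arg\min_{v\in S}\{\langle q,v\rangle+V(v,u)\}.
\]
For a subset of a Euclidean ball of radius $r$, one can choose $\psi$ with $\Theta(S)\le r^2/2$. The next lemma is standard \cite{BT}. In it, $\|q\|_*$ is the norm dual to that of the space containing $S$.

\begin{lemma}\label{l:md}
For all $u,v\in S$ and $u^+=\Mirr_u(q)$,
\[
\langle q,u-v\rangle\le \tfrac12\|q\|_*^2+V(v,u)-V(v,u^+).
\]
If $u$ minimizes $\psi$ on $S$, then $V(v,u)\le\Theta(S)$.
\end{lemma}

We consider the problem
\begin{equation}\label{problem}
f^*=\inf\{f(x):\ x\in X,\ g_i(x)\le0,\ i=1,\dots,m\},
\end{equation}
where $X\subset Q$ is a known set, not necessarily convex, and $m\ge0$. The functions belong to one of two classes.
\begin{itemize}
\item $\mathcal F_M$ consists of the convex functions on $Q$ that have, at each $x\in Q$, a subgradient $f'(x)$ with $\|f'(x)\|_*\le M$.
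\item $\mathcal S_L$ consists of the convex functions on Euclidean $\mathbb R^n$ with $L$-Lipschitz gradient. Here $f'=\nabla f$.
\end{itemize}

An \emph{exact oracle} returns $f(x)$ and some such $f'(x)$. An \emph{$(\eta_0,\eta_1)$-oracle} returns $(\tilde f,\tilde p)$ such that, for some such $f'(x)$,
\begin{equation}\label{eta}
|\tilde f-f(x)|\le\eta_0,\qquad \|\tilde p-f'(x)\|_*\le\eta_1 .
\end{equation}
The model of \cite{KMJB} corresponds to $\eta_0=\eta_1D=\eta$. A \emph{$\delta$-oracle} for $f\in\mathcal F_M$ returns an affine function $b$ with
\begin{equation}\label{delta}
b\le f\ \text{ on }Q,\qquad b(x)\ge f(x)-\delta,\qquad \|\nabla b\|_*\le M .
\end{equation}
In particular, $\nabla b$ is a $\delta$-subgradient at $x$. The error levels are known, and the errors themselves may be chosen adversarially.

\begin{example}[Rounding and sampling]
Rounding the value and the coordinates of a subgradient gives an oracle of type \eqref{eta}. Averaging unbiased estimates gives one with high probability.
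\end{example}

\begin{example}[Inner maximization]
Let $f(x)=\max_y\Phi(x,y)$ with $\Phi(\cdot,y)\in\mathcal F_M$. Linearizing $\Phi(\cdot,y)$ at $x$, for a $\delta$-maximizer $y$, gives an oracle of type \eqref{delta}. Its slope may be far from every subgradient of $f$ at $x$.
\end{example}

A \emph{filter} is a deterministic procedure that receives queries $x_1,x_2,\ldots\in Q$ one at a time. It may call the inexact oracle, and it must answer $x_t$ with a pair $(w_t,p_t)$ before it sees $x_{t+1}$. A repeated query receives the stored answer, so we assume that the queries are distinct.

\begin{definition}\label{d:filter}
A filter has distortion $\Gamma$ in a class $\mathcal F$ if the following holds for every admissible $f$, all valid oracle replies and all queries. After any number $T$ of answers, there is $\widehat f\in\mathcal F$ such that
\[
f\le\widehat f\le f+\Gamma\quad\text{on }Q,
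\]
and $(w_t,p_t)$ is a reply of an exact oracle for $\widehat f$ at $x_t$ for every $t\le T$.
\end{definition}

The one-sided form is only a normalization, since a constant can be added to all the values $w_t$.

\section{Mirror Descent Type Filters for Lipschitz Functions}\label{s:alg}

Both filters of this section use one auxiliary problem. Its data are a point $x\in Q$, a nonempty finite list $\mathcal L$ of pairs $(u_j,\omega_j)\in Q\times\mathbb R$, and a nonempty compact convex set $P\subset\{p:\|p\|_*\le M\}$. We look for the affine function that is highest at $x$ among those that have slope in $P$ and pass below the listed points:
\begin{equation}\label{aux}
v^*=\max\{v:\ p\in P,\ \ v+\langle p,u_j-x\rangle\le\omega_j\ \ \forall j\}.
\end{equation}
Algorithm~\ref{a:lift} solves this problem without oracle calls. The counter $J$ records the number of non-productive steps.

\begin{algorithm}[H]
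\caption{Switching mirror descent $\Lift(x,\mathcal L,P,\tau)$.}\label{a:lift}
\begin{algorithmic}[1]
\REQUIRE The data of \eqref{aux} and $\tau>0$.
\STATE $v:=\min_j\omega_j-MD$, \ $p:=\arg\min_P\psi$, \ $J:=0$.
\REPEAT
\IF{$v+\langle p,u_j-x\rangle\le\omega_j+\tau/2$ for all $j$}
\STATE (productive step) $a:=v-\tau/2+\langle p,\cdot-x\rangle$, \ then $v:=v+\tau/2$.
\ELSE
\STATE (non-productive step) for the first violated $j$, set\\
$p:=\Mirr_p\big(\tau(u_j-x)/(2D^2)\big)$ and $J:=J+1$.
\ENDIF
\UNTIL{$J>8\Theta(P)D^2/\tau^2$.}
\RETURN $a$.
\end{algorithmic}
\end{algorithm}

Fix $\varepsilon>0$ and put
\[
\sigma_t=\frac{\varepsilon}{t+1},\qquad \tau_t=\sigma_{t-1}-\sigma_t,\qquad
\mathcal L_t=\{(x_s,w_s):s<t\}.
\]
The decreasing reserve $\sigma_t$ pays for solving \eqref{aux} only approximately. At query $t$, each filter builds an affine function $a_t$ and answers
\begin{equation}\label{answer}
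w_t=\max_{s\le t}a_s(x_t),\qquad p_t=\nabla a_s\ \text{ for an index $s$ attaining the maximum.}
\end{equation}

\begin{algorithm}[H]
\caption{Filter for an $(\eta_0,\eta_1)$-oracle, query $x_t$.}\label{a:eta}
\begin{algorithmic}[1]
\STATE Call the oracle at $x_t$ and obtain $(\tilde f,\tilde p)$.
\STATE $P:=\{p:\|p\|_*\le M,\ \|p-\tilde p\|_*\le\eta_1\}$.
\STATE $a_t:=\Lift\big(x_t,\ \mathcal L_t\cup\{(x_t,\tilde f+\eta_0+\sigma_{t-1})\},\ P,\ \tau_t\big)$.
\STATE Answer by \eqref{answer}.
\end{algorithmic}
\end{algorithm}

A $\delta$-oracle gives no small set containing a true subgradient. In this case a second mirror descent, on $Q$, searches for the points at which the new piece would be too high.

\begin{algorithm}[H]
\caption{Filter for a $\delta$-oracle, query $x_t$.}\label{a:delta}
\begin{algorithmic}[1]
\STATE $K:=\lceil 8M^2\Theta(Q)/\varepsilon^2\rceil$, \ $z_1:=\arg\min_Q\psi$, \ $P:=\{p:\|p\|_*\le M\}$.
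\FOR{$k=1,\dots,K$}
\STATE Call the oracle at $z_k$ and obtain $b_k$.
\STATE $c_k:=\Lift\big(x_t,\ \mathcal L_t\cup\{(z_k,b_k(z_k)+\delta+\sigma_{t-1})\},\ P,\ \tau_t\big)$.
\STATE $z_{k+1}:=\Mirr_{z_k}\big(\varepsilon(\nabla b_k-\nabla c_k)/(4M^2)\big)$.
\ENDFOR
\STATE Set $a_t:=\frac1K\sum_{k=1}^Kc_k$ and answer by \eqref{answer}.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the algorithms}\label{s:an}

Throughout this section $f\in\mathcal F_M$, and the norm is arbitrary.

\subsection{Analysis of Algorithm \ref{a:lift}}

\begin{theorem}\label{t:lift}
Algorithm~\ref{a:lift} stops after at most $8\Theta(P)D^2/\tau^2+4MD/\tau+3$ steps. It returns an affine function $a$ such that
\[
\nabla a\in P,\qquad a(u_j)\le\omega_j\ \ \forall j,\qquad a(x)\ge v^*-\tau .
\]
\end{theorem}
\begin{proof}
See Subsec.~\ref{p:lift}.
\end{proof}

\subsection{Analysis of Algorithm \ref{a:eta}}

\begin{theorem}\label{t:eta}
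Algorithm~\ref{a:eta} makes one oracle call per query and has distortion
\[
\Gamma=2\eta_0+2\eta_1D+\varepsilon
\]
in $\mathcal F_M$, for any number of queries. If \eqref{aux} is solved exactly, one can take $\varepsilon=0$.
\end{theorem}
\begin{proof}
See Subsec.~\ref{p:eta}.
\end{proof}

\begin{remark}
For $\eta_0=\eta_1D=\eta$ the distortion is $4\eta+\varepsilon$, and the Lipschitz constant is unchanged. The improvement over \cite{KMJB} is paid for in arithmetic. In the Euclidean case, query $t$ takes $O(1+\eta_1^2D^2t^4/\varepsilon^2+MDt^2/\varepsilon)$ steps, each with at most $t$ inner products and one projection onto $P$.
\end{remark}

\subsection{Analysis of Algorithm \ref{a:delta}}

\begin{theorem}\label{t:delta}
Algorithm~\ref{a:delta} makes $\lceil8M^2\Theta(Q)/\varepsilon^2\rceil$ oracle calls per query and has distortion $\Gamma=\delta+2\varepsilon$ in $\mathcal F_M$, for any number of queries.
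\end{theorem}
\begin{proof}
See Subsec.~\ref{p:delta}.
\end{proof}

\begin{remark}
One query costs about as many calls as one convex minimization over $Q$. The result is therefore intended for methods with very many queries, such as those for nonconvex sets $X$.
\end{remark}

\section{Modification of Algorithm \ref{a:eta} for smooth functions}\label{s:smooth}

Now let $f\in\mathcal S_L$ be given by an $(\eta_0,\eta_1)$-oracle with $\eta_1>0$. A maximum of affine functions is not smooth, so we answer with its Moreau envelope. The overestimate is then needed at the proximal point, which moves whenever a piece is added. A short inner loop follows this point. Put
\begin{equation}\label{par}
\begin{gathered}
\lambda=\frac1{4L},\qquad \rho=\frac{\eta_1}L,\qquad
\Gamma=4\eta_0+8\eta_1D+\frac{18\eta_1^2}L,\qquad \Delta=\frac23\sqrt{\frac\Gamma L},\\
r_k=\rho+(3/4)^k\Delta,\qquad K=\lceil\log_{4/3}(\Delta/\rho)\rceil .
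\end{gathered}
\end{equation}
For a finite convex function $\varphi$, let $\prox_\varphi(x)$ be the minimizer of $\varphi(y)+\|y-x\|^2/(2\lambda)$ over $y\in\mathbb R^n$. If the oracle returns $(\tilde f,\tilde p)$ at $z$, let $A(z)$ be the set of affine functions $a$ such that
\begin{equation}\label{Az}
\|\nabla a-\tilde p\|\le3\eta_1,\qquad
a(z-\lambda\tilde p)\le\tilde f+\eta_0+\frac{\eta_1^2}{6L}-\frac\lambda2\|\tilde p\|^2 .
\end{equation}
The filter stores a convex model $\varphi$, initially $-\infty$, and one pair $(y_s,\omega_s)$ for each earlier query. We assume that the proximal points of the model are computed exactly. They are solutions of explicit convex problems that involve no oracle calls.

\begin{algorithm}[H]
\caption{Filter for smooth functions, query $x_t$.}\label{a:smooth}
\begin{algorithmic}[1]
\STATE $z_0:=x_t$, \ $\varphi_0:=\varphi$.
\FOR{$k=0,\dots,K$}
\STATE Call the oracle at $z_k$ and obtain $(\tilde f_k,\tilde p_k)$.
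\STATE $B_k:=\{a\in A(z_k):a(y_s)\le\omega_s\ \forall s<t\}$.
\STATE If $k\ge1$, keep in $B_k$ only those $a$ with $a(u_k)\le\varphi_k(u_k)+Lr_{k-1}^2/2$.
\STATE $\varphi_{k+1}:=\max\{\varphi_k,\sup_{a\in B_k}a\}$.
\STATE $u_{k+1}:=\prox_{\varphi_{k+1}}(x_t)$, \ $z_{k+1}:=u_{k+1}+\lambda\tilde p_k$.
\ENDFOR
\STATE $\varphi:=\varphi_{K+1}$, \ $y_t:=u_{K+1}$, \ $\omega_t:=\varphi(y_t)$.
\STATE Answer $w_t:=\omega_t+\|x_t-y_t\|^2/(2\lambda)$ and $p_t:=(x_t-y_t)/\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:smooth}
Algorithm~\ref{a:smooth} has the distortion $\Gamma$ of \eqref{par} in $\mathcal S_{4L}$, for any number of queries and in any dimension. It makes $K+1=O(\log(L\Gamma/\eta_1^2))$ oracle calls per query, all within distance $\sqrt{\Gamma/L}$ of that query.
\end{theorem}
\begin{proof}
See Appendix 2.
\end{proof}

\begin{remark}
For $\eta_0=\eta_1D=\eta\le LD^2$, we get $\Gamma\le30\eta$ with $O(\log(2LD^2/\eta))$ calls per query. This does not contradict \cite{DGN}, whose oracle need not be accurate in the sense of \eqref{eta}.
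\end{remark}

\section{The transfer theorem with functional constraints, and lower bounds}\label{s:transfer}

Let $\mathcal A$ be a deterministic method for \eqref{problem} that, at each step, queries one of $f,g_1,\dots,g_m$ at a point of $Q$. We attach a separate filter of distortion $\Gamma$ to each function, and we subtract $\Gamma$ from the values reported for the constraints.

\begin{theorem}\label{t:transfer}
Suppose that, for every feasible instance with data in $\mathcal F\in\{\mathcal F_M,\mathcal S_{4L}\}$ and every exact oracle, $\mathcal A$ makes at most $T$ queries and returns $\widehat x\in X$ with $f(\widehat x)\le f^*+\varepsilon_f$ and $g_i(\widehat x)\le\varepsilon_g$ for all $i$. Run $\mathcal A$ on a feasible instance through filters of distortion $\Gamma$ in $\mathcal F$. Then it makes at most $T$ queries and returns $\widehat x\in X$ with
\[
f(\widehat x)\le f^*+\varepsilon_f+\Gamma,\qquad g_i(\widehat x)\le\varepsilon_g+\Gamma\quad\forall i .
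\]
\end{theorem}
\begin{proof}
See Subsec.~\ref{p:transfer}.
\end{proof}

\begin{remark}
Fix $Q$, $X$, $m$ and $M$. Let $N(\alpha)$ and $N_\eta(\alpha)$ be the deterministic oracle complexities of \eqref{problem} on $\mathcal F_M$ at accuracy $\varepsilon_f=\varepsilon_g=\alpha$, with exact oracles and with $(\eta,\eta/D)$-oracles respectively. Theorems~\ref{t:eta} and~\ref{t:transfer} give
\[
N_\eta(\alpha+4\eta)\le N(\alpha)\le N_\eta(\alpha).
\]
\end{remark}

Table~\ref{tab} compares the resulting guarantees with those of \cite{KMJB}.

\begin{table}[H]
\centering
\caption{Transfer of a method with $T$ queries. Here $\eta_0=\eta_1D=\eta$, and $\eta$ is small compared with $LD^2$ in the smooth case.}\label{tab}
\begin{tabular}{|l|l|c|c|c|}
\hline
Setting & Filter & Added error & Constant & Calls per query\\ \hline
Lipschitz, \eqref{eta} & \cite{KMJB} & $O(\eta T)$ & $M+\eta_1$ & $1$\\
 & Alg.~\ref{a:eta} & $4\eta+\varepsilon$ & $M$ & $1$\\ \hline
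Smooth, \eqref{eta} & \cite{KMJB} & $O(\eta T)$ & $O(L\sqrt{nT})$ & $1$\\
 & Alg.~\ref{a:smooth} & $30\eta$ & $4L$ & $O(\log(2LD^2/\eta))$\\ \hline
Lipschitz, \eqref{delta} & Alg.~\ref{a:delta} & $\delta+2\varepsilon$ & $M$ & $\lceil8M^2\Theta(Q)/\varepsilon^2\rceil$\\ \hline
\end{tabular}
\end{table}

\begin{example}[Optimality of the added errors]
Let $Q=[0,1]$, $X=\{0,1\}$ and $0<\eta\le M$. With an exact oracle, two queries solve the problem exactly. Consider the functions $\eta x$ and $\eta(1-x)$. At every point of $Q$, the pair $(\eta/2,0)$ is a valid reply of an $(\eta,\eta)$-oracle for both. Likewise, $b=0$ is a valid reply of a $\delta$-oracle for both when $\delta=\eta$. Every deterministic method therefore has error $\eta$ on one of them. So no transfer theorem can improve the order of the error in Theorem~\ref{t:eta}, or the coefficient of $\delta$ in Theorem~\ref{t:delta}.
\end{example}

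Algorithm~\ref{a:delta} calls the oracle away from the query points. The next result shows that a filter must do so in order to avoid accumulation.

\begin{theorem}\label{t:lower}
Let $T\ge1$, $\kappa=1+\lceil\log_2T\rceil$ and $0<\delta\le1/(2T\kappa)$. Let $Q$ be the Euclidean unit ball in dimension $n\ge4T$. Consider a filter for $f\in\mathcal F_1$ that calls a $\delta$-oracle only at the points queried so far. Its distortion on sequences of at most $T+1$ queries is at least $\delta T/2$, even in the class of all convex functions on $Q$.
\end{theorem}
\begin{proof}
See Subsec.~\ref{p:lower}.
\end{proof}

\begin{remark}
The bound is tight up to a constant factor. For $N$ queries, lower the pieces successively as in \cite{KMJB}, taking $a_t=b_t+(N-t+1)\delta$, where $b_t$ is the reply at $x_t$. By Lemma~\ref{l:glue} below, this has distortion $N\delta$. Thus one call per query gives distortion of order $\delta T$ for the oracle \eqref{delta} in the range of Theorem~\ref{t:lower}, but only $O(\eta)$ for the oracle \eqref{eta}.
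\end{remark}

\section{Conclusion}\label{s:concl}

We have shown that a universal transfer from exact to inexact first-order oracles does not require errors to accumulate. For Lipschitz data and errors that are small in norm, it needs no additional calls and adds an error of optimal order. For smooth data, the dependence on the dimension and on the number of queries disappears at a logarithmic cost in calls. For $\delta$-subgradients, accumulation is unavoidable for filters that use only the query points, and auxiliary calls remove it.

Two limitations remain. We do not know whether the numbers of calls per query in Theorems~\ref{t:delta} and~\ref{t:smooth} are optimal. Also, $\widehat f$ depends on the queries, so Theorem~\ref{t:transfer} does not cover randomized methods whose guarantee needs the function to be fixed in advance.

\begin{thebibliography}{99}

\bibitem{ASAA} Alkousa, M.S., Stonyakin, F.S., Alashqar, B.A., Ablaev, S.S.: Mirror descent-type algorithms for the variational inequality problem with functional constraints. arXiv:2605.16262 (2026)

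\bibitem{dAspremont} d'Aspremont, A.: Smooth optimization with approximate gradient. SIAM J. Optim. \textbf{19}(3), 1171--1183 (2008)

\bibitem{BJKM} Basu, A., Jiang, H., Kerger, P., Molinaro, M.: Information complexity of mixed-integer convex optimization. In: IPCO (2023)

\bibitem{BC} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)

\bibitem{BT} Beck, A., Teboulle, M.: Mirror descent and nonlinear projected subgradient methods for convex optimization. Oper. Res. Lett. \textbf{31}(3), 167--175 (2003)

\bibitem{DGN} Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. \textbf{146}, 37--75 (2014)

\bibitem{DNPR} Dwork, C., Naor, M., Pitassi, T., Rothblum, G.N.: Differential privacy under continual observation. In: STOC (2010)

\bibitem{KMJB} Kerger, P., Molinaro, M., Jiang, H., Basu, A.: A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. In: ICML (2024)

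\bibitem{Kiwiel} Kiwiel, K.C.: A proximal bundle method with approximate subgradient linearizations. SIAM J. Optim. \textbf{16}(4), 1007--1023 (2006)

\bibitem{LL} Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Math. \textbf{55}, 257--266 (1986)

\bibitem{NY} Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

\bibitem{Polyak67} Polyak, B.T.: A general method of solving extremum problems. Soviet Math. Dokl. \textbf{8}, 593--597 (1967)

\bibitem{PolyakBook} Polyak, B.T.: Introduction to Optimization. Optimization Software (1987)

\bibitem{SASB} Stonyakin, F.S., Alkousa, M.S., Stepanov, A.N., Barinov, M.A.: Adaptive mirror descent algorithms in convex programming problems with Lipschitz constraints. Trudy Inst. Mat. Mekh. UrO RAN \textbf{24}(2), 266--279 (2018)

\end{thebibliography}

\section{Appendix 1: Proofs for Section \ref{s:an}}

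\subsection{Proof of Theorem \ref{t:lift}}\label{p:lift}

Let $\omega=\min_j\omega_j$. Since $|\langle p,u_j-x\rangle|\le MD$ on $P$, the initial level $\omega-MD$ is at most $v^*$. For the same reason, a step can be productive only if $v\le\omega+MD+\tau/2$. Hence there are at most $4MD/\tau+2$ productive steps. The stopping rule allows at most $8\Theta(P)D^2/\tau^2+1$ non-productive ones.

Let $(v^*,p^*)$ solve \eqref{aux}, and let $\bar v$ be the final level. Suppose that $\bar v\le v^*$. Levels never decrease, so at every non-productive step
\[
v+\langle p,u_j-x\rangle>\omega_j+\tau/2,\qquad v+\langle p^*,u_j-x\rangle\le\omega_j .
\]
Thus $\langle p-p^*,u_j-x\rangle>\tau/2$, and Lemma~\ref{l:md} gives, for the next slope $p^+$,
\[
V(p^*,p)-V(p^*,p^+)>\frac{\tau^2}{4D^2}-\frac{\tau^2}{8D^2}=\frac{\tau^2}{8D^2}.
\]
Productive steps leave $p$ unchanged. Summing over all steps gives $J\tau^2/(8D^2)<\Theta(P)$, which contradicts the stopping rule.

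Therefore $\bar v>v^*$, and in particular some step was productive. The last productive step was made at level $\bar v-\tau/2$, so $a(x)=\bar v-\tau>v^*-\tau$. The test passed at that step says that $a(u_j)\le\omega_j$ for all $j$. \qed

\subsection{Proof of Theorem \ref{t:eta}}\label{p:eta}

\begin{lemma}\label{l:glue}
Let the answers be given by \eqref{answer}. Suppose that, for every $t\le T$, we have $\|\nabla a_t\|_*\le M$ and
\[
a_t(x_s)\le w_s\ \ (s<t),\qquad a_t(x_t)\ge f(x_t),\qquad a_t\le f+\Gamma\ \text{ on }Q .
\]
Then $\widehat f=\max\{f,a_1,\dots,a_T\}$ meets the requirements of Definition~\ref{d:filter} in $\mathcal F_M$.
\end{lemma}
\begin{proof}
Clearly $\widehat f\in\mathcal F_M$ and $f\le\widehat f\le f+\Gamma$. At $x_t$, the maximum of $a_1,\dots,a_t$ equals $w_t$, while $f$ and all later pieces are at most $w_t$. Hence $\widehat f(x_t)=w_t$, and $p_t$ is the slope of an affine minorant of $\widehat f$ that is exact at $x_t$. \qed
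\end{proof}

We prove by induction on $t$ that
\begin{equation}\label{inv}
w_t\ge a_t(x_t)\ge f(x_t)+\sigma_t .
\end{equation}
Let $f'(x_t)$ be the subgradient in \eqref{eta}, and put
\[
a^*(x)=f(x_t)+\sigma_{t-1}+\langle f'(x_t),x-x_t\rangle .
\]
By convexity and the induction hypothesis,
\begin{equation}\label{star}
a^*\le f+\sigma_{t-1}\ \text{ on }Q,\qquad a^*(x_s)\le f(x_s)+\sigma_s\le w_s\quad(s<t).
\end{equation}
Moreover, $\nabla a^*\in P$ and $a^*(x_t)\le\tilde f+\eta_0+\sigma_{t-1}$. So $a^*$ is feasible in the problem \eqref{aux} solved by Algorithm~\ref{a:eta}. Theorem~\ref{t:lift} gives
\[
a_t(x_t)\ge a^*(x_t)-\tau_t=f(x_t)+\sigma_t,
\]
which proves \eqref{inv}.

The same theorem gives $a_t(x_s)\le w_s$ for $s<t$, $a_t(x_t)\le f(x_t)+2\eta_0+\varepsilon$, and $\nabla a_t\in P$. In particular $\|\nabla a_t-f'(x_t)\|_*\le2\eta_1$, and for $x\in Q$,
\begin{align*}
a_t(x)&\le f(x_t)+2\eta_0+\varepsilon+\langle f'(x_t),x-x_t\rangle+2\eta_1D\\
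&\le f(x)+2\eta_0+2\eta_1D+\varepsilon .
\end{align*}
Lemma~\ref{l:glue} completes the proof. If \eqref{aux} is solved exactly, the argument applies with $\sigma_t=\tau_t=0$. \qed

\subsection{Proof of Theorem \ref{t:delta}}\label{p:delta}

We again prove \eqref{inv} by induction. Define $a^*$ as above, with any subgradient of norm at most $M$, so that \eqref{star} holds. By \eqref{delta},
\[
a^*(z_k)\le f(z_k)+\sigma_{t-1}\le b_k(z_k)+\delta+\sigma_{t-1}.
\]
Hence $a^*$ is feasible in each of the $K$ auxiliary problems. Theorem~\ref{t:lift} gives $\|\nabla c_k\|_*\le M$, $c_k(x_t)\ge f(x_t)+\sigma_t$, and $c_k(x_s)\le w_s$ for $s<t$. These inequalities pass to the average $a_t$, and \eqref{inv} follows.

It remains to bound $a_t$ from above. Put $q_k=\nabla b_k-\nabla c_k$, so that $\|q_k\|_*\le2M$. Summing Lemma~\ref{l:md} with the step $\varepsilon/(4M^2)$, we obtain for every $z\in Q$
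\[
\frac1K\sum_{k=1}^K\langle q_k,z_k-z\rangle\le\frac{4M^2\Theta(Q)}{\varepsilon K}+\frac\varepsilon2\le\varepsilon .
\]
Theorem~\ref{t:lift} also gives $c_k(z_k)-b_k(z_k)\le\delta+\varepsilon$. Since $b_k\le f$ on $Q$,
\begin{align*}
a_t(z)-f(z)&\le\frac1K\sum_{k=1}^K(c_k-b_k)(z)\\
&=\frac1K\sum_{k=1}^K\Big[(c_k-b_k)(z_k)+\langle q_k,z_k-z\rangle\Big]\le\delta+2\varepsilon .
\end{align*}
Now apply Lemma~\ref{l:glue}. \qed

\section{Appendix 2: Proof of Theorem \ref{t:smooth}}

We use two standard facts \cite{BC}. First, the Moreau envelope $\min_y\{\varphi(y)+\|y-x\|^2/(2\lambda)\}$ of a finite convex function $\varphi$ is convex, and its gradient $(x-\prox_\varphi(x))/\lambda$ is $1/\lambda$-Lipschitz. Second, the map $Y(z)=z-\lambda\nabla f(z)$ is nonexpansive.

We undo the envelope by a sup-convolution, as in \cite{LL}. Define
\[
h(y)=\max_u\Big\{f(u)-\frac{\|u-y\|^2}{2\lambda}\Big\}.
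\]
The maximand is strongly concave. Its maximizer $Z(y)$ is the unique solution of
\[
Z(y)=y+\lambda\nabla f(Z(y)).
\]
Thus $Z=Y^{-1}$, and $Z$ is $\frac43$-Lipschitz because $\lambda L=\frac14$. Replacing $f$ by its tangent at $z$ in the definition of $h$ gives the affine function
\[
\ell_z(y)=f(z)+\langle\nabla f(z),y-z\rangle+\frac\lambda2\|\nabla f(z)\|^2 .
\]
That tangent lies below $f$, and at $u=Z(y)$ it is within $\frac L2\|Z(y)-z\|^2$ of $f$. Therefore
\begin{equation}\label{hl}
0\le h(y)-\ell_z(y)\le\frac L2\|Z(y)-z\|^2\qquad\forall y,z .
\end{equation}
In particular, $h=\max_z\ell_z$ is convex. Direct substitution shows that
\begin{equation}\label{env}
\prox_{\ell_x}(x)=Y(x),\qquad h(Y(x))=\ell_x(Y(x))=f(x)-\frac{\|Y(x)-x\|^2}{2\lambda}.
\end{equation}

\begin{lemma}\label{l:prox}
Let $\varphi\le\varphi'$ be finite convex functions, $u=\prox_\varphi(x)$ and $u'=\prox_{\varphi'}(x)$. Then $\|u-u'\|^2\le\lambda(\varphi'(u)-\varphi(u))$.
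\end{lemma}
\begin{proof}
Let $\Phi$ and $\Phi'$ be the two proximal objectives, and let $d=\|u-u'\|$. Both are $1/\lambda$-strongly convex, so
\[
\Phi'(u)\ge\Phi'(u')+\frac{d^2}{2\lambda}\ge\Phi(u')+\frac{d^2}{2\lambda}\ge\Phi(u)+\frac{d^2}\lambda .
\]
Since $\Phi'(u)-\Phi(u)=\varphi'(u)-\varphi(u)$, the claim follows. \qed
\end{proof}

\begin{lemma}\label{l:A}
The set $A(z)$ has the following properties.
\begin{enumerate}
\item If $\|z'-z\|\le2\rho$, then $\ell_{z'}\in A(z)$.
\item If $a\in A(z)$ and $\|x-z\|\le D+\rho/2+5\Delta/4$, then $a(Y(x))\le h(Y(x))+\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\tilde y=z-\lambda\tilde p$. For the first claim, $\|\nabla f(z')-\tilde p\|\le2L\rho+\eta_1=3\eta_1$. By \eqref{hl} and the smoothness of $f$,
\begin{align*}
\ell_{z'}(\tilde y)\le h(\tilde y)
&\le\max_d\Big\{f(z)+\langle\nabla f(z),d\rangle+\frac L2\|d\|^2-\frac{\|d+\lambda\tilde p\|^2}{2\lambda}\Big\}\\
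&=f(z)-\frac\lambda2\|\tilde p\|^2+\frac{\|\nabla f(z)-\tilde p\|^2}{6L}.
\end{align*}
Together with \eqref{eta}, this gives \eqref{Az}.

For the second claim, note that
\[
\ell_z(\tilde y)=f(z)-\frac\lambda2\|\tilde p\|^2+\frac\lambda2\|\nabla f(z)-\tilde p\|^2 .
\]
So $(a-\ell_z)(\tilde y)\le2\eta_0+\eta_1^2/(6L)$. The slope of $a-\ell_z$ has norm at most $4\eta_1$, and
\[
\|Y(x)-\tilde y\|\le\|Y(x)-Y(z)\|+\lambda\eta_1\le D+\frac{3\rho}4+\frac{5\Delta}4 .
\]
Using $\ell_z\le h$, we obtain
\[
a(Y(x))-h(Y(x))\le2\eta_0+4\eta_1D+\frac{19\eta_1^2}{6L}+5\eta_1\Delta .
\]
Finally, $5\eta_1\Delta=\frac{10}3\eta_1\sqrt{\Gamma/L}\le\frac\Gamma2+\frac{50\eta_1^2}{9L}$ and $\frac{19}6+\frac{50}9<9$. By \eqref{par}, the right-hand side is at most $\Gamma$. \qed
\end{proof}

\paragraph{The invariants.}
We prove by induction on $t$ that, after query $t$,
\begin{equation}\label{sinv}
\omega_s\ge h(y_s)\ \ (s\le t),\qquad \varphi(Y(x))\le h(Y(x))+\Gamma\ \ (x\in Q).
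\end{equation}
This is trivial for $t=0$. Assume it after query $t-1$. We claim that, for $k=0,\dots,K$:
\begin{enumerate}
\item[(a)] $\|z_k-x_t\|\le\rho/2+5\Delta/4$;
\item[(b)] $\ell_z\in B_k$ whenever $\|z-z_k\|\le2\rho$;
\item[(c)] $\varphi_{k+1}(Y(x))\le h(Y(x))+\Gamma$ for $x\in Q$, and $\|Z(u_{k+1})-x_t\|\le\Delta$;
\item[(d)] $\|Z(u_{k+1})-z_k\|\le r_k$.
\end{enumerate}
By (b), $B_k$ is nonempty. By \eqref{Az}, its supremum is finite everywhere, so $u_{k+1}$ is well defined. We prove the four statements by induction on $k$.

\emph{Statement (a).} This is trivial for $k=0$. For $k\ge1$, the definitions of $z_k$ and $Z$, together with (d) for $k-1$, give
\begin{equation}\label{track}
\|z_k-Z(u_k)\|=\lambda\|\tilde p_{k-1}-\nabla f(Z(u_k))\|\le\lambda(\eta_1+Lr_{k-1})=\frac{\rho+r_{k-1}}4 .
\end{equation}
Now use $r_{k-1}\le\rho+\Delta$ and (c) for $k-1$.

\emph{Statement (b).} Lemma~\ref{l:A} gives $\ell_z\in A(z_k)$, and $\ell_z(y_s)\le h(y_s)\le\omega_s$ for $s<t$. For $k\ge1$, inequality \eqref{hl} and statements (b) and (d) for $k-1$ give
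\[
\ell_z(u_k)\le h(u_k)\le\ell_{z_{k-1}}(u_k)+\frac L2r_{k-1}^2\le\varphi_k(u_k)+\frac L2r_{k-1}^2 .
\]
So $\ell_z$ is not removed in line 5.

\emph{Statement (c).} The first inequality holds for $\varphi_k$ by induction, and for the new pieces by (a) and Lemma~\ref{l:A}. By (b) for $k=0$, we have $\ell_{x_t}\le\varphi_{k+1}$. Lemma~\ref{l:prox} for this pair, together with \eqref{env}, gives $\|u_{k+1}-Y(x_t)\|^2\le\lambda\Gamma$. Hence $\|Z(u_{k+1})-x_t\|\le\frac43\sqrt{\lambda\Gamma}=\Delta$.

\emph{Statement (d).} For $k=0$ this follows from (c). For $k\ge1$, line 5 and Lemma~\ref{l:prox} give $\|u_{k+1}-u_k\|^2\le\lambda Lr_{k-1}^2/2=r_{k-1}^2/8$. Thus
\[
\|Z(u_{k+1})-Z(u_k)\|\le\frac{4\,r_{k-1}}{3\sqrt8}\le\frac{r_{k-1}}2 .
\]
Adding \eqref{track}, we get $\|Z(u_{k+1})-z_k\|\le\rho/4+3r_{k-1}/4=r_k$. This proves the claim.

The choice of $K$ ensures that $r_K\le2\rho$. By (d) and (b), $\ell_{Z(y_t)}\in B_K$. Therefore $\omega_t\ge\ell_{Z(y_t)}(y_t)=h(y_t)$. Together with (c), this proves \eqref{sinv}. Since $\rho\le\sqrt{\Gamma/(18L)}$, statement (a) also shows that all calls are made within distance $\sqrt{\Gamma/L}$ of $x_t$.

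\paragraph{The function $\widehat f$.}
Let $\varphi^{(t)}$ be the model after query $t$. After $T$ queries, put $H=\max\{h,\varphi^{(T)}\}$ and let $\widehat f$ be the Moreau envelope of $H$. Then $\widehat f\in\mathcal S_{4L}$.

By line 4, every piece added after query $t$ is at most $\omega_t$ at $y_t$. By \eqref{sinv}, so is $h$. Hence $H\ge\varphi^{(t)}$ everywhere, with equality at $y_t=\prox_{\varphi^{(t)}}(x_t)$. It follows that $\prox_H(x_t)=y_t$, and so $\widehat f(x_t)=w_t$ and $\nabla\widehat f(x_t)=p_t$.

Finally, $H\ge\ell_x$ and \eqref{env} give $\widehat f(x)\ge f(x)$. For $x\in Q$, \eqref{sinv} and \eqref{env} give
\[
\widehat f(x)\le H(Y(x))+\frac{\|Y(x)-x\|^2}{2\lambda}\le f(x)+\Gamma .
\]
This completes the proof. \qed

\section{Appendix 3: Proofs for Section \ref{s:transfer}}

\subsection{Proof of Theorem \ref{t:transfer}}\label{p:transfer}

Run $\mathcal A$ until it stops or has made $T+1$ queries. Let $\widehat f,\widehat g_1,\dots,\widehat g_m$ be the functions provided by Definition~\ref{d:filter}. The run coincides with a run of $\mathcal A$, with an exact oracle, on the instance with objective $\widehat f$ and constraints $\widehat g_i-\Gamma\le0$. The data of this instance belong to $\mathcal F$.

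Since $\widehat g_i-\Gamma\le g_i$ on $Q$, every feasible point of \eqref{problem} is feasible for the new instance. Since $\widehat f\le f+\Gamma$, its optimal value is at most $f^*+\Gamma$. By the guarantee of $\mathcal A$, the run stops within $T$ queries at a point $\widehat x\in X$ with
\[
f(\widehat x)\le\widehat f(\widehat x)\le f^*+\Gamma+\varepsilon_f,\qquad
g_i(\widehat x)\le\widehat g_i(\widehat x)\le\varepsilon_g+\Gamma .
\]
This is the required bound. \qed

\subsection{Proof of Theorem \ref{t:lower}}\label{p:lower}

We use the dyadic factorization of prefix sums, familiar from \cite{DNPR}. The set $\{1,\dots,2^{\kappa-1}\}$ has fewer than $4T$ dyadic intervals $I$. Assign orthonormal vectors $e_I$ to them. Each integer lies in exactly $\kappa$ of these intervals. Each prefix $\{1,\dots,s\}$ is the disjoint union of a family $\mathcal D_s$ of at most $\kappa$ of them. Put $q_0=0$ and, for $1\le s,t\le T$,
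\[
q_s=\frac1{\sqrt\kappa}\sum_{I\in\mathcal D_s}e_I,\qquad d_t=\delta\sqrt\kappa\sum_{I\ni t}e_I .
\]
Then $\|q_s\|\le1$ and $\|d_t\|=\delta\kappa\le1/(2T)$. Moreover, $\langle q_s,d_t\rangle$ equals $\delta$ if $t\le s$, and $0$ otherwise.

Number the queries from $0$, and take $x_0=0$ and $x_t=d_1+\dots+d_t$. The points $x_t$ and $x_t+Td_t$ lie in $Q$. For $0\le j\le T$, define
\[
f_j(x)=\max_{0\le s\le j}\langle q_s,x\rangle .
\]
Then $f_j\in\mathcal F_1$ and $f_j(x_t)=\delta\min\{j,t\}$. Let the oracle return $b=0$ at $x_0$, and $b=\langle q_{t-1},\cdot\rangle$ at $x_t$ for $t\ge1$. The reply at $x_t$ satisfies \eqref{delta} for every $f_j$ with $j\ge t-1$. Let $w_0,\dots,w_T$ be the values that the filter reports, and let $\Gamma$ be its distortion.

Fix $t\ge1$. The replies at $x_0,\dots,x_t$ are valid for $f_{t-1}$. So there is a convex $\widehat f$ with $f_{t-1}\le\widehat f\le f_{t-1}+\Gamma$ on $Q$, $\widehat f(x_{t-1})=w_{t-1}$ and $\widehat f(x_t)=w_t$. The function $f_{t-1}$ is constant in the direction $d_t$. By the convexity of $\widehat f$ on the line through $x_{t-1}$ and $x_t$,
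\[
w_t-w_{t-1}\le\frac{\widehat f(x_t+Td_t)-\widehat f(x_t)}T\le\frac\Gamma T .
\]
Summing over $t$ gives $w_T-w_0\le\Gamma$.

All the replies are also valid for $f_T$. Hence $w_T\ge f_T(x_T)=\delta T$ and $w_0\le f_T(x_0)+\Gamma=\Gamma$. Therefore $2\Gamma\ge\delta T$. \qed

\end{document}
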